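# A Square-Root Law for Collaborative Bayesian Optimization with Any Kernel

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Collaborative Bayesian optimization lets agents with different black-box functions borrow designs from one another. Existing theory for general kernels and unrestricted heterogeneity shows that such borrowing is safe, but not that it helps. This article determines how much it can be guaranteed to help. We give a protocol that works with any bounded kernel and is told nothing about how the functions are related. If a constant fraction of $N$ agents share an objective, each attains with $T$ experiments the optimality-gap bound of a single agent with $\sqrt N\,T$ experiments, up to logarithms and an unavoidable $T^{-1/2}$ term. The other agents' functions are arbitrary. The same speedup holds, on average and up to a kernel-independent remainder, for agents who share only a good design. We prove a matching lower bound that allows adaptive experiments and the exchange of all raw data. It reveals a critical mass: in the worst case over kernels, $M$ identical agents hidden among $N$ gain essentially nothing unless $M$ exceeds $\sqrt N$.

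**KEYWORDS:** Collaborative Bayesian optimization; Federated learning; Heterogeneity; Minimax rates

## 1. Introduction

Bayesian optimization (BO) searches for a good design through a small number of costly experiments. When many workshops or laboratories tune related processes, their combined budget is large even though each individual budget is small. If their objectives were identical, they could pool their data. In practice some objectives agree, others conflict, and nobody knows in advance which are which.

Chen et al. (2025) proposed a general-purpose framework for this situation. Agents share promising designs, and each recipient conditions its Gaussian process ($\mathcal{GP}$) on the constraint that these designs beat its current best. The framework accepts any kernel, and its regret bound requires no relationship between the agents' functions. That bound, however, is a single-agent bound. The benefit of collaboration appears only in their experiments, which also show diminishing returns as agents are added. This raises a basic question: *with an arbitrary kernel and arbitrary heterogeneity, how much can collaboration be guaranteed to help?*

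Two natural approaches fail. Pooling fails because conflicting objectives cancel. Testing pairs of agents for similarity fails because two functions may differ at a single unknown design, and locating it can cost as much as optimizing alone. Our approach is to let the whole population search for designs at which its members *disagree*. Each agent then tests those few designs itself.

*Contributions.* Our results are as follows.

(a) *Benefit without a similarity model:* For every kernel, large sets of agents compete with their best common design. The kernel-dependent part of the error is that of one agent with budget $\sqrt N\,T$ (Theorem 2).

(b) *Individual guarantees:* Each agent obtains a bound that adapts to the number and closeness of its unknown peers. It also retains its single-agent bound (Theorem 3).

(c) *Optimality:* Suppose $M\le N/8$ agents share a function. Over kernels of rank at most $d$, the budget each needs for optimality gap $\epsilon$ is, up to logarithmic factors,
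$$
\frac1{\epsilon^2}\min\Big\{d,\ \frac{d\sqrt N+N}{M}\Big\}. \tag{1}
$$
This follows from Theorems 3 and 4. The square-root law also holds for the squared exponential kernel in high dimension (Corollary 5).

## 2. Related Work

Guarantees for single-agent BO are usually expressed through the maximum information gain $\gamma_T$ (Srinivas et al. 2010). Sampling at the point of largest posterior variance gives an optimality gap of order $\sqrt{\gamma_T/T}$ up to logarithms (Vakili et al. 2021). Distributed methods attain the pooled-data rate when all agents have the same function (Pavlovic, Salgia, and Zhao 2025). Salgia, Vakili, and Zhao (2023) treat objectives that are prescribed mixtures of local and global functions.

Federated BO with heterogeneous agents was introduced by Dai, Low, and Jaillet (2020). Recent developments include Chen et al. (2025), Chang et al. (2026), and Wei, Li, and Wang (2026). Provable gains under heterogeneity are known for finitely many arms (Awerbuch and Kleinberg 2008; Chawla et al. 2023), hierarchical partitions (Li, Song, and Honorio 2024), and separated clusters of linear models (Gentile, Li, and Zappella 2014). Christiano (2016) lets every subset of users compete with its best common expert, under full-information feedback. Theorem 2 uses a benchmark of this kind. We know of no earlier result giving a polynomial speedup for every kernel when the peers are unknown and the other functions are arbitrary.

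The closest statistical work concerns linear regression from many small heterogeneous batches (Kong et al. 2020; Jain et al. 2024). From it we take the idea of multiplying two independent estimates to learn a population's second moments. Those results assume well-conditioned random covariates and use a number of batches at least proportional to the dimension. We need uniform accuracy over designs, in possibly infinite dimension, with no conditioning assumption.

Several other ingredients have precedents. Our first algorithm selects designs as in greedy reduced-basis methods (Binev et al. 2011). Our second splits a population along directions of large variance, as in list-decodable estimation (Diakonikolas, Kane, and Stewart 2018), using exponential thresholds as in Bartal (1996). The scale $\sqrt N$ in our lower bound is familiar from the detection of sparse mixtures (Donoho and Jin 2004). A square-root speedup also appears in Hillel et al. (2013), where it comes from allowing only one round of communication. Here it persists with unlimited communication.

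## 3. Setup and Notation

There are $N$ agents. Agent $n$ wishes to maximize $f_n:\mathcal X\to\mathbb R$ and may run $T$ experiments, observing $y_{n,t}=f_n(x_{n,t})+\varepsilon_{n,t}$. A *protocol* chooses experiments adaptively, with the help of a server, and recommends a design $\hat x_n$ to each agent. The *optimality gap* is
$$
G_n=\max_x f_n(x)-f_n(\hat x_n).
$$
To describe heterogeneity, let $\zeta_n(M)$ be the $M$th smallest of the distances $\|f_{n'}-f_n\|_\infty$, $n'\in[N]$. Thus $\zeta_n(M)=0$ means that at least $M$ agents, including $n$, have the function $f_n$. The protocol does not know these numbers.

Let $k$ be a known kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. Posterior variances are computed with unit nugget. Write $\gamma_t=\max\frac12\log\det(I+K_t)$, where the maximum is over Gram matrices of $t$ designs.

We take $\mathcal X$ to be finite. Its size enters only through
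$$
\ell=\lceil C_0\log(2NT|\mathcal X|/\delta)\rceil,
$$
where $\delta\in(0,1)$ is a failure probability and $C_0$ is a large absolute constant. For a Hölder continuous kernel on $[0,1]^D$, a grid with $\log|\mathcal X|=O(D\log(NTD))$ makes the discretization error negligible. The letters $c,C$ denote positive absolute constants that may change from line to line.

To *test* a design *to accuracy* $a$ is to average $\lceil 2\ell/a^2\rceil$ new responses there. On $\mathbb R^N$ we use the normalized inner product $\langle u,u'\rangle=N^{-1}\sum_nu_nu_n'$ and its norm $\|\cdot\|$. Positive parts are taken coordinatewise.

## 4. Methodology

### 4.1. Sketches

An agent with a small budget cannot estimate its function accurately. It can, however, produce an estimate with small bias and large variance, and such estimates can be combined.

Fix an integer $Q\ge1$, by default $Q=\lceil\sqrt N\,T\rceil$, and put
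$$
\Gamma=\max\{1,3\gamma_Q\},\qquad b=\sqrt{\Gamma/Q}.
$$
Choose reference designs $\bar x_1,\dots,\bar x_Q$ one at a time, each maximizing the posterior variance given its predecessors. This requires no experiments. Let $w(x)=(K_Q+I)^{-1}k_Q(x)$ be the $\mathcal{GP}$ weights of these designs, where $k_Q(x)=(k(\bar x_i,x))_{i\le Q}$.

**Lemma 1 (Weights).** *For every $x\in\mathcal X$ and every $f$ with $\|f\|_{\mathcal H}\le1$,*
$$
\sum_iw_i(x)^2\le b^2,\qquad \max_i|w_i(x)|\le b^2,\qquad \Big|f(x)-\sum_iw_i(x)f(\bar x_i)\Big|\le b .
$$

All proofs are in the supplementary materials. To make a *sketch of size* $m$, agent $n$ draws indices $i_1,\dots,i_m$ independently and uniformly from $[Q]$. It observes a response $y_t$ at each $\bar x_{i_t}$ and forms
$$
a_n(x)=\frac Qm\sum_{t=1}^m w_{i_t}(x)\,y_t .
$$
The mean $h_n(x)=\mathbb E\,a_n(x)$ is within $b$ of $f_n(x)$, however small $m$ is. The variance is at most of order $v=\Gamma/m$. A *pair* consists of two independent sketches $a_n,a_n'$.

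As an illustration, suppose half the agents have a function $g$ and half have $-g$. The sketches average to nearly zero. The products $a_n(x)a_n'(x)$ average to nearly $g(x)^2$, with error of order $v/\sqrt N$ when $v\ge1$. This is the source of the square root.

### 4.2. Collaboration by Sharing Designs

Algorithm 1 first shares designs whose responses across the population are not explained by earlier shared designs. This yields a personalized surrogate for every agent. It then shares designs predicted to improve on the agents' current values $\kappa_n$. As in Chen et al. (2025), an agent accepts a borrowed design only if it clears its own threshold.

Write $A(x)=(a_n(x))_{n\in[N]}$, and define $A'(x)$ likewise.

> **Algorithm 1.** Set $m=\lfloor T/16\rfloor$,
> $$\tau=b+C_1\ell\Big(\sqrt{\Gamma/(\sqrt N\,T)}+\min\{N,T\}^{-1/4}\Big),\qquad r=\lceil\tau^{-2}\rceil .$$
>
> 1. Each agent makes one pair of sketches of size $m$. Set $U=\{0\}\subset\mathbb R^N$. Throughout, $P$ is the orthogonal projection onto the current $U$.
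> 2. Repeat at most $r$ times, while some $z$ has $\langle(I-P)A(z),(I-P)A'(z)\rangle>26\tau^2$: all agents test $z$ to accuracy $\tau$, and the vector $Y$ of results is added to the subspace $U$.
> 3. Give each agent an arbitrary candidate and set $\kappa_n=-1$.
> 4. Repeat at most $4r$ times, while some $z$ has $\|(PA(z)-\kappa)_+\|>12\tau$: all agents test $z$ to accuracy $\tau$. If its result satisfies $Y_n-\tau>\kappa_n$, agent $n$ takes $z$ as its candidate and sets $\kappa_n=Y_n-\tau$.

### 4.3. Grouping by Constraints

Algorithm 2 obtains sharper guarantees for agents whose functions are close. It finds a design at which a group disagrees and splits the group by an inequality constraint on the response there.

There can be many splits, which creates a difficulty. Fresh sketches after every split would cost too much. On the other hand, the surviving members' old sketches are biased, since those sketches helped determine who survives.

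We resolve this with a *ledger*. When a group opens a ledger, every member enters an unused pair with sign $+$. When members leave, their old entries stay, and each enters a *fresh* pair with sign $-$. The accumulated error is then a martingale, and only those who leave pay for the update. Summing over signed entries, define
$$
L(x)=\sum\pm a(x),\qquad L'(x)=\sum\pm a'(x),\qquad L_2(x)=\sum\pm a(x)a'(x).
$$
The disagreement score of the current group $S$ is
$$
\operatorname{score}_S(x)=\frac1N\Big(L_2(x)-\frac{L(x)L'(x)}{|S|}\Big).
$$

> **Algorithm 2 (one run).** Let $\tau=2^{-J}$ be the smallest integer power of two that is at least $b+C_2\ell^{7/2}\sqrt{(1+\Gamma/\sqrt N)/T}$. Set
> $$m=\big\lceil C_3\ell^5\Gamma/(\sqrt N\tau^2)\big\rceil,\qquad \eta=1/(32\ell^2).$$
> Each agent prepares $3\ell$ pairs of size $m$ and withholds each until it is needed. Start with the single group $[N]$. In round $j=0,\dots,J$, put $\tau_j=2^{-j}$. Each group $S$ opens a new ledger and repeats the following steps.
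>
> 1. If all scores are at most $10\tau_j^2$, every member receives a maximizer of $L$ as a candidate, and the group moves to the next round. Otherwise choose $z$ with a larger score.
> 2. For $\Delta=1,\frac12,\dots,\tau_j$, the members test $z$ to accuracy $\eta\Delta$. Let $\mu$ be the $\lceil|S|/2\rceil$th smallest result. Stop at the first $\Delta$ for which, for some sign $s$, at least $N\tau_j^2/(3\ell\Delta^2)$ results satisfy $s(Y_n-\mu)\ge\Delta/2$.
> 3. Draw an exponential variable $E$ with mean $\Delta/(2\ell)$. Members with $s(Y_n-\mu)>\Delta/2-E$ leave, form a new group in round $j$, and open a ledger.
> 4. If the remaining group is less than half its size at the opening of its ledger, it opens a new one. Otherwise the leavers enter fresh pairs with sign $-$.
>
> A group halts if it would exceed its supply of sketches or $T/(4\ell)$ experiments per member, if Step 2 finds no $\Delta$, or if $E\ge\Delta/2$.

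The constants $C_1$ and $C_3$ are chosen large, and then $C_2$ is chosen large. Either algorithm is skipped if its $\tau$ exceeds one.

### 4.4. The Complete Protocol

Each agent divides its budget into four equal parts.

1. It works alone, observing the first $\lfloor T/4\rfloor$ maximum-variance designs and taking the maximizer of the posterior mean as a candidate.
2. It takes part in Algorithm 1.
3. It takes part in $\ell$ independent runs of Algorithm 2.
4. It samples its at most $\ell^2+2$ candidates equally often and outputs the one with the best average.

Agents receive only designs and instructions about what to test and report. They never receive another agent's responses. The server does process response data, so it must be trusted or emulated by secure computation (Yao 1982). Since sketches are prepared in advance and groups proceed independently, the protocol fits in $T$ synchronous time steps.

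## 5. Theoretical Analysis

**Assumption 1.** For every agent, $\|f_n\|_{\mathcal H}\le1$.

**Assumption 2.** The noise variables are independent, centered, and 1-sub-Gaussian.

Other known bounds are handled by rescaling the responses. Neither assumption relates one agent's function to another's.

**Theorem 2 (Benefit without a Similarity Model).** *Under Assumptions 1 and 2, for any $Q$, with probability at least $1-\delta$,*
$$
\max_{x\in\mathcal X}\Big(\frac1N\sum_{n=1}^N\big(f_n(x)-f_n(\hat x_n)\big)_+^2\Big)^{1/2}
\le C\sqrt{\frac\Gamma Q}+C\ell\sqrt{\frac{\Gamma}{\sqrt N\,T}}+\frac{C\ell}{\min\{N,T\}^{1/4}} . \tag{2}
$$

In words, no design remains that would substantially improve many agents. Suppose some $M$ agents have a design that is within $\zeta$ of optimal for each of them. By Cauchy–Schwarz, their average gap is at most $\zeta$ plus $\sqrt{N/M}$ times the right side of (2). Their functions may differ in scale and shape everywhere else. With the default $Q$, the kernel enters only through $\sqrt{\gamma_Q/Q}$, the single-agent rate at budget $\sqrt N\,T$.

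The next result applies to each agent individually and has a smaller remainder.

**Theorem 3 (Adaptation to Unknown Peers).** *Under Assumptions 1 and 2, let $Q=\lceil\sqrt N\,T\rceil$. With probability at least $1-\delta$, every agent $n$ satisfies*
$$
G_n\le C\ell^4\min\Bigg\{\sqrt{\frac{1+\gamma_T}{T}},\ \ \min_{1\le M\le N}\sqrt{\frac NM}\Big(\zeta_n(M)+\sqrt{\frac{\gamma_Q}{Q}}+\frac1{\sqrt T}\Big)\Bigg\}. \tag{3}
$$
*For an agent that follows the protocol, the first bound holds even if the server and all other agents behave adversarially.*

One might hope for the pooled rate $\sqrt{\gamma_{MT}/(MT)}$, which is available when the peers are known. That rate is impossible in general.

**Theorem 4 (Lower Bound).** *Let $d\ge2$, $T\ge1$, and $1\le M\le N/8$, and let the noise be standard Gaussian. There is a kernel of rank at most $d$, on at most $200NT$ designs, with the following property. For every protocol there are functions satisfying Assumption 1 and $\zeta_1(M)=0$ such that, with probability at least $1/4$,*
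$$
G_1^2\ \ge\ \frac{c}{\log(NT)}\min\Big\{1,\ \frac dT,\ \frac{d\sqrt N+N}{MT}\Big\}.
$$
*The protocol may know $M$, share all raw data, and schedule the experiments in any adaptive order.*

A kernel of rank at most $d$ has $\gamma_t\le\frac d2\log(1+t)$. Theorems 3 and 4 therefore match up to logarithmic factors, which gives (1). If $M\le\sqrt N$, the worst-case speedup is at most polylogarithmic. If $M$ is a fixed fraction of $N$, at most $1/8$, the speedup is $\min\{\sqrt N,d\}$ up to logarithms. Returns thus diminish and eventually saturate under every protocol.

The square root also arises for a standard kernel.

**Corollary 5 (Squared Exponential Kernel).** *Let $k(x,x')=\exp(-\|x-x'\|_2^2/(2D))$ on $\{-1,1\}^D$, with standard Gaussian noise and Assumption 1. Fix an integer $q\ge3$ and let $D^5\le N\le D^{2q}$. Let $T^*$ be the smallest budget with which some protocol guarantees $\mathbb E G_n\le\frac15(q!)^{-1/2}$ whenever $\zeta_n(\lfloor N/8\rfloor)=0$. For all sufficiently large $D$,*
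$$
D^{q-1}/\sqrt N\ \le\ T^*\ \le\ D^{q+C}/\sqrt N,
$$
*where $C$ does not depend on $q$.*

## 6. Conclusion

Borrowing designs has a provable benefit for every bounded kernel, with no knowledge of how the agents are related. In the worst case over kernels, the speedup follows a square-root law and requires a critical mass of $\sqrt N$ peers.

The results have limits. They concern the optimality gap rather than cumulative regret, and the speedup requires truthful reporting. Particular kernels may allow larger speedups. We do not claim that the last term of (2), or the factor multiplying $\zeta_n(M)$ in (3), is optimal.

## Supplementary Materials

### A. Weights and Concentration

*Proof of Lemma 1.* Let $\phi(x)=k(x,\cdot)$ and $\Sigma=I+\sum_i\phi(\bar x_i)\otimes\phi(\bar x_i)$. Let $\sigma_i^2$ be the posterior variance after $i$ reference designs. The standard $\mathcal{GP}$ identities give
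$$
\sigma_Q^2(x)=\langle\phi(x),\Sigma^{-1}\phi(x)\rangle_{\mathcal H},\qquad w_i(x)=\langle\phi(\bar x_i),\Sigma^{-1}\phi(x)\rangle_{\mathcal H}.
$$
Posterior variances decrease with $i$, and $u\le\log(1+u)/\log2$ on $[0,1]$. Hence
$$
Q\max_x\sigma_Q^2(x)\le\sum_i\sigma_{i-1}^2(\bar x_i)\le 2\gamma_Q/\log 2\le\Gamma .
$$
Cauchy–Schwarz gives $|w_i(x)|\le\sigma_Q(\bar x_i)\sigma_Q(x)\le b^2$. The other two claims follow from
$$
\phi(x)-\sum_iw_i(x)\phi(\bar x_i)=\Sigma^{-1}\phi(x),\qquad \sum_iw_i(x)^2+\|\Sigma^{-1}\phi(x)\|_{\mathcal H}^2=\sigma_Q^2(x).\qquad\square
$$

We use the following consequence of the Burkholder–Rosenthal inequality (Pinelis 1994). Let $X_i$ be at most $e^\ell$ martingale differences. Suppose their conditional variances sum to at most $V$ almost surely, and $\|X_i\|_{L^\ell}\le K$ for each $i$. Then
$$
\Big\|\sum_iX_i\Big\|_{L^\ell}\le C(\sqrt{\ell V}+\ell K). \tag{4}
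$$
By Markov's inequality, $|\sum_iX_i|$ exceeds three times this bound with probability at most $e^{-\ell}$.

Let $\xi_n(x)=a_n(x)-h_n(x)$ be the error of a sketch, and recall that $v=\Gamma/m$. Since $|f_n|\le1$, each response has $\mathbb Ey^2\le2$ and $\|y\|_{L^\ell}\le C\sqrt\ell$, conditionally on its design. By Lemma 1, each summand of the sketch has second moment at most $2\Gamma/m^2$ and absolute value at most $v|y|$. Using (4),
$$
\mathbb E\,\xi_n(x)^2\le2v,\qquad \|\xi_n(x)\|_{L^\ell}\le H:=C\ell^{3/2}(\sqrt v+v). \tag{5}
$$

Each test misses its stated accuracy with probability at most $2e^{-\ell}$. Gaps never exceed 2, so Theorems 2 and 3 are trivial for $T<C\ell^3$. For larger $T$, sub-Gaussian tails and a union bound give the following two facts for all agents, with probability at least $1-\delta/4$.

* The final selection loses at most $C\sqrt{\ell^3/T}$ relative to the agent's best candidate.
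* The candidate found alone has gap at most $C\sqrt{\ell(1+\gamma_T)/T}$. This uses Lemma 1 with $\lfloor T/4\rfloor$ in place of $Q$.

Both facts depend only on the agent's own experiments. They prove the first bound in (3), including its robustness to other parties.

### B. Proof of Theorem 2

We may assume $\tau\le1$. Write $F(x)$, $h(x)$, $\xi(x)$, and $\xi'(x)$ for the vectors of true values, sketch means, and the two sketch errors. The choice of $\tau$ gives $b\le\tau$ and
$$
\ell^2(\sqrt v+v)\le c_1\tau^2\sqrt N, \tag{6}
$$
where $c_1$ can be made arbitrarily small by increasing $C_1$. Each agent uses at most $2m+5r\lceil2\ell/\tau^2\rceil\le T/4$ experiments.

*Step 1: a good event.* Let $P_x$ be the projection onto $U+\operatorname{span}\{h(x)\}$. We claim that, with probability at least $1-\delta/2$, all tests are accurate and
$$
|\langle\xi(x),\xi'(x)\rangle|\le\tau^2,\qquad \|P_x\xi(x)\|\le\tau,\qquad\|P_x\xi'(x)\|\le\tau \tag{7}
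$$
for every $x$ and every $U$ that occurs.

By (4), (5), and independence, the first quantity in (7) is at most $C(v\sqrt{\ell N}+\ell H^2)/N$, except with probability $e^{-\ell}$ for each $x$. This is at most $\tau^2$ by (6).

For the other two, condition on the noise used in the tests, which is independent of the sketches. Then $U$ is determined by a sequence of at most $r$ designs. There are at most $(|\mathcal X|+1)^{r+1}$ pairs $(U,x)$, and each corresponding subspace has dimension at most $r+1$.

Clip every coordinate of every sketch error to $[-3H,3H]$. This changes nothing, except with probability $2N|\mathcal X|e^{-\ell}$. Each clipped coordinate has mean at most $He^{-\ell/2}$ in absolute value, so the mean vector has Euclidean length at most $H$. Apply Hoeffding's inequality on a $\frac12$-net, of size at most $5^{r+1}$, of the unit sphere of each subspace. Except with probability $e^{-\ell}$, all the projected clipped errors have normalized norm at most
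$$
CH\sqrt{r\ell/N}\le \frac{C\ell^2(\sqrt v+v)}{\tau\sqrt N}\le\tau .
$$
A union bound proves the claim. We work on this event from now on.

*Step 2: the first loop learns the surrogates.* Let $\rho=\|(I-P)h(x)\|$. Suppressing $x$, the statistic in the first loop equals
$$
\rho^2+\langle(I-P)h,\xi+\xi'\rangle+\langle\xi,\xi'\rangle-\langle P\xi,P\xi'\rangle .
$$
By (7), it differs from $\rho^2$ by at most $2\rho\tau+2\tau^2$.

A selected design $z$ therefore has $\rho>4\tau$, so $F(z)$ is at distance more than $3\tau$ from $U$. After $Y$ is added, that distance is at most $\tau$. The new unit vector $u$, orthogonal to the old $U$, thus satisfies $\langle u,F(z)\rangle^2\ge8\tau^2$.

Put $g_u=N^{-1}\sum_nu_nf_n$. Then $\|g_u\|_{\mathcal H}^2\ge g_u(z)^2\ge8\tau^2$. The successive vectors $u$ are orthonormal. Bessel's inequality, applied to each coordinate in an orthonormal basis of $\mathcal H$, gives
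$$
\sum_u\|g_u\|_{\mathcal H}^2\le N^{-1}\sum_n\|f_n\|_{\mathcal H}^2\le1 .
$$
The loop therefore runs at most $1/(8\tau^2)<r$ times, and it ends with all statistics at most $26\tau^2$. This forces $\rho\le7\tau$ for every $x$. Consequently
$$
\|PA(x)-F(x)\|\le\|P\xi(x)\|+\rho+b\le9\tau . \tag{8}
$$

*Step 3: the second loop removes all large improvements.* At all times, $\kappa_n$ is at most the value of agent $n$'s candidate. By (8), each iteration increases $\kappa$ by a nonnegative vector of norm
$$
\|(Y-\tau\mathbf 1-\kappa)_+\|\ge\|(PA(z)-\kappa)_+\|-9\tau-2\tau>\tau .
$$
An agent's increments sum to at most 2, so their squares sum to at most 4. There are thus fewer than $4/\tau^2\le4r$ iterations. When the loop ends, (8) gives $\|(F(x)-\kappa)_+\|\le21\tau$ for every $x$.

The final selection adds at most $C\sqrt{\ell^3/T}$. This is at most $C\ell T^{-1/4}$, because $\tau\le1$ implies $T\ge\ell^4$. This proves (2). $\square$

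### C. Proof of Theorem 3

It remains to prove the second bound in (3). We may assume that $\tau\le1$ in Algorithm 2. Then $J+1\le\ell$, and also $1+\log_2N\le\ell$. The choice of $m$ gives
$$
v\le \frac{\tau^2\sqrt N}{C_3\ell^5},\qquad \ell H\le CC_3^{-1/2}\tau\sqrt N . \tag{9}
$$
For a group $S$ with mean function $\bar f_S$, define its spread
$$
V_S(x)=\Big(\frac1N\sum_{n\in S}(f_n(x)-\bar f_S(x))^2\Big)^{1/2}.
$$
Define $\bar h_S$ and $\tilde V_S$ in the same way from the $h_n$. Then $|V_S-\tilde V_S|\le b\le\tau$, and passing to a subgroup cannot increase the spread. We first analyze one run.

*Step 1: ledgers are accurate.* Suppose a ledger opens in round $j$ with a group $S_0$ satisfying $\max_xV_{S_0}(x)\le10\tau_j$. Condition on the server's history at that time. Fix $x$ and put $g_n=h_n(x)-\bar h_{S_0}(x)$, so that $\sum_{S_0}g_n^2\le121N\tau_j^2$. Define the following sums over ledger entries:
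$$
E_1=\sum\pm\xi,\qquad E_1'=\sum\pm\xi',\qquad E_2=\sum\pm\{g_n(\xi+\xi')+\xi\xi'\},
$$
where $n$ is the author of the entry.

The signs sum to $|S|$, so subtracting a common constant from all sketches leaves the score unchanged. With $g_S=\sum_{n\in S}g_n$, it follows that
$$
N\big(\operatorname{score}_S(x)-\tilde V_S(x)^2\big)=E_2-\frac{g_S(E_1+E_1')+E_1E_1'}{|S|}. \tag{10}
$$

The author and sign of each entry are determined before its pair is revealed. The three sums are therefore martingales, with at most two entries per member of $S_0$. Pad them with zeros after the ledger closes, and apply (4) and (5) at each of their at most $2N$ lengths. The ledger is consulted only while $|S|\ge|S_0|/2$. Hence, except with probability $6Ne^{-\ell}$, at every consultation
$$
|E_1|,|E_1'|\le C(\sqrt{\ell v|S_0|}+\ell H)\le\tfrac1{50}\tau_j\sqrt{N|S|}, \tag{11}
$$
$$
|E_2|\le C\big(\ell H\tau_j\sqrt N+v\sqrt{\ell N}+\ell H^2\big)\le\tfrac12N\tau_j^2 . \tag{12}
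$$
The last inequalities use (9) with $C_3$ large. Since $|g_S|\le11\tau_j\sqrt{N|S|}$, equation (10) gives
$$
|\operatorname{score}_S(x)-\tilde V_S(x)^2|\le\tau_j^2 .
$$
Thus a selected design has $V_S(z)>2\tau_j$, and a group that finishes round $j$ has
$$
\max_xV_S(x)\le5\tau_j . \tag{13}
$$
The hypothesis on $S_0$ holds in round 0 because $|f_n|\le1$. By (13), it holds inductively in later rounds.

Call it a *failure* if (11) or (12) is violated, a test is inaccurate, or $E\ge\Delta/2$. A run has at most $3\ell N$ ledgers, $NT$ tests, and $N$ exponential draws. A union bound on the first failure shows that its probability is at most $1/4$. Steps 2 and 3 concern the run before any failure.

*Step 2: a split is always found.* Let $\mu^*$ be the $\lceil|S|/2\rceil$th smallest true value at $z$, and put $d_n=|f_n(z)-\mu^*|\le2$. Then $\sum_Sd_n^2>4N\tau_j^2$, and members with $d_n\le\tau_j$ contribute at most $N\tau_j^2$.

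There are at most $\ell$ dyadic scales $\Delta\in[\tau_j,1]$. For one of them, at least $3N\tau_j^2/(8\ell\Delta^2)$ members lie on the same side of $\mu^*$ and have $d_n\in(\Delta,2\Delta]$. At that scale $|\mu-\mu^*|\le\eta\Delta$, so these members satisfy $s(Y_n-\mu)\ge\Delta-2\eta\Delta\ge\Delta/2$. The search stops at this scale or earlier.

At the scale where it stops, $0<E<\Delta/2$. The number $\lambda$ of leavers therefore satisfies
$$
\frac{N\tau^2}{3\ell\Delta^2}\le\lambda\le\frac{|S|}2 . \tag{14}
$$

*Step 3: the budget suffices.* By a geometric sum and (14), a split costs each member at most
$$
C\ell^5/\Delta^2\le C\ell^6\lambda/(N\tau^2)
$$
experiments. Every member's group shrinks by at least $\lambda$, whether it stays or leaves. Its total testing cost is thus at most $C\ell^6/\tau^2$.

An agent leaves at most $\log_2N$ times. Apart from the openings at the starts of rounds, its group size at least halves from one ledger opening to the next. It therefore uses at most $J+1+2\log_2N\le3\ell$ pairs. Its total cost is at most
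$$
6\ell m+C\ell^6/\tau^2\le CC_3\ell^6(1+\Gamma/\sqrt N)/\tau^2\le T/(4\ell)
$$
for $C_2$ large. In particular, no group halts before a failure.

*Step 4: peers stay together.* Fix $n$ and $M$, and put $\zeta=\zeta_n(M)$. Let $\mathcal N\ni n$ consist of $M$ agents whose functions are within $\zeta$ of $f_n$. If $\zeta>\eta$, the required bound is trivial. Otherwise let $j$ be the last round with $\zeta\le\eta\tau_j$. Then $\tau_j\le\tau+2\zeta/\eta$.

Consider a split, in a round up to $j$, of a group containing $\mathcal N$. Condition on the history before $E$ is drawn, and suppose there has been no failure. The results of $\mathcal N$ lie in an interval of length $2\zeta+2\eta\Delta\le4\eta\Delta$. For every real $t$,
$$
\Pr(E>t+4\eta\Delta)\ge e^{-8\ell\eta}\Pr(E>t).
$$
Since $8\ell\eta=1/(4\ell)$, this gives
$$
\Pr(\mathcal N\text{ is separated})\le\frac1{4\ell}\Pr(\text{some member of }\mathcal N\text{ leaves}).
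$$
Sum this over the splits up to and including the first separation or failure. By (14), the event on the right occurs at most $1+\log_2N\le\ell$ times. The probability of a separation before any failure is therefore at most $1/4$. So with probability at least $1/2$, the run has no failure and $\mathcal N$ finishes round $j$ inside one group $S$.

*Step 5: the candidate is good.* On this event, Cauchy–Schwarz and (13) give $\|\bar f_{\mathcal N}-\bar f_S\|_\infty\le5\tau_j\sqrt{N/M}$. Also $L/|S|=\bar h_S+E_1/|S|$. Using (11), $b\le\tau_j$, and $|S|\ge M$, we obtain
$$
\big\|f_n-L/|S|\big\|_\infty\le\zeta+7\tau_j\sqrt{N/M}.
$$
The candidate from round $j$ has gap at most twice this quantity.

The probability that none of the $\ell$ independent runs supplies such a candidate is at most $2^{-\ell}$. Take a union bound over the $N^2$ pairs $(n,M)$, substitute $\tau_j\le\tau+64\ell^2\zeta$, and add the loss from the final selection. This proves (3). $\square$

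### D. Proof of Theorem 4

**Lemma 6.** *Let $1\le M\le N/8$, with standard Gaussian noise. Let $g$ be a random function with $\|g\|_{\mathcal H}\le1$ and $\max g\ge\epsilon$. Suppose that*
$$
\max_x\Pr(|g(x)|>a)\le\frac1{200NT},\qquad Ta^2\le\frac1{100}\min\Big\{1,\frac{\sqrt N}M\Big\}.
$$
*Then for every protocol there is an instance with $\zeta_1(M)=0$ and $\Pr(G_1\ge\epsilon-a)\ge1/2$.*

*Proof.* Put $p=2M/N\le1/4$ and $s=Ta^2$. Let $f_1=g$. Independently for $n\ge2$, let $f_n$ equal $g$, $-g$, or $0$ with probabilities $p$, $p$, and $1-2p$. By Chebyshev's inequality, fewer than $M$ agents are assigned $g$ with probability at most $2M/(M+7/4)^2\le2/7$.

Fix $g$, and let $\bar g$ be $g$ clipped to $[-a,a]$. Let $P_g$ be the law of the full transcript, averaged over the assignments. Define $P_{\bar g}$ likewise, and let $P_0$ be the law when all functions vanish. Put
$$
Z_n=\sum_t\bar g(x_{n,t})y_{n,t},\qquad I_n=\sum_t\bar g(x_{n,t})^2\le s,\qquad W_n=e^{-I_n/2}\cosh Z_n-1 .
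$$
The protocol's decision rules cancel in the likelihood ratio, and the assignments are independent. Hence
$$
\frac{dP_{\bar g}}{dP_0}=e^{Z_1-I_1/2}\prod_{n\ge2}(1+2pW_n).
$$

Under $P_0$, the exponential martingale gives $\mathbb E\,e^{\theta Z_n-\theta^2I_n/2}=1$ for every real $\theta$. In particular, $\mathbb EW_n=0$. Let $\tilde Z_n=Z_n+\sqrt{s-I_n}\,Z'$, where $Z'$ is an independent standard normal variable. The same identity shows that $\tilde Z_n$ is normal with mean zero and variance $s$. Moreover, $W_n$ is the conditional expectation of $e^{-s/2}\cosh\tilde Z_n-1$ given the transcript. Jensen's inequality gives
$$
\mathbb EW_n^2\le\cosh s-1\le s^2 .
$$
We have $2pW_n\ge-1/2$, and $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. Therefore
$$
\mathrm{KL}(P_0\,\|\,P_{\bar g})\le s/2+4Np^2s^2\le0.02 .
$$
By Pinsker's inequality, the total variation distance is at most $0.1$.

Let $\mathcal E_g$ be the event that $|g|\le a$ at every queried design and at $\hat x_1$. Under $P_0$ the transcript is independent of $g$, so $\mathbb E_gP_0(\mathcal E_g)\ge0.99$. The laws $P_g$ and $P_{\bar g}$ agree on $\mathcal E_g$, so $\mathbb E_gP_g(\mathcal E_g)\ge0.89$. On $\mathcal E_g$ we have $G_1\ge\epsilon-a$. Since $0.89-2/7>1/2$, some instance with at least $M$ copies of $g$ has the required property. $\square$

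*Proof of Theorem 4.* Put $K=200NT$, $\alpha_1=\min\{d,d\sqrt N/M\}$, and $\alpha_2=\min\{d,N/M\}$. We use two linear kernels.

First suppose $d\ge24\log K$. Random sign vectors and Hoeffding's inequality give $K$ unit vectors in $\mathbb R^d$ whose pairwise inner products are at most $\rho=\sqrt{6\log K/d}\le1/2$ in absolute value. Take these as the designs. Let $g(x)=\epsilon\,u^\top x$ for a uniformly random design $u$, where
$$
\epsilon^2=\min\{1,\alpha_1/(600T\log K)\}.
$$
Lemma 6 applies with $a=\epsilon\rho$. It gives $G_1\ge\epsilon/2$ with probability at least $1/2$.

Second, take $R=\min\{d,\lfloor(N-1)/M\rfloor\}$ orthonormal designs $e_i$. Note that $R\ge\max\{2,\alpha_2/2\}$. Put $\epsilon^2=\min\{1,R/(4T)\}$. For each $i$, assign the function $\epsilon\,e_i^\top x$ to $M$ fixed agents other than agent 1, and assign zero to those left over. Agent 1 receives one of these $R$ functions uniformly at random.

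Compare with the instance in which only $f_1$ is replaced by zero. The divergence from that inst
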